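\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal M}
\newcommand{\Mt}{\widetilde{\mathcal M}}
\newcommand{\Lt}{\widetilde L}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\bf A Reflection Proof of the Oracle Inequality for
Heterogeneous-Mode Tensor Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for low-rank estimation are usually proved by splitting the error or
the noise along a tangent space. Huang, Chen, Yao and Yang (2026) use this method
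for a tensor estimator that combines nuclear-norm, group-sparse and quadratic
penalties. We prove their oracle inequality without tangent spaces,
subdifferentials, decomposability or singular-value perturbation theory. All three
of its bounds follow from one inequality involving the gap in the triangle
inequality for the penalty. For an unfolding of rank $r$, a product of $r$
reflections controls this gap. Under the same hypotheses, the argument lowers the
coefficient of the rank term from $(1+\sqrt2)/2$ to $1$ and also improves the
rank-free bound. An example in uniform tensor completion attains both improved
Frobenius bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The modes of a data tensor may call for different penalties. One unfolding may
have low rank, another may have few nonzero rows, and a third may vary slowly over
a graph or in time. \citet{huang2026} combine such penalties in one convex
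estimator. Their main result, Theorem~1 of that paper, is a deterministic oracle
inequality. It bounds the Frobenius error in two ways, by the ranks and support
sizes of the target and by its penalty value, and it also bounds the quadratic
energy of the error. Their high-probability and bandwidth theorems are deduced
from it.

The method behind this result goes back to \citet[Theorem~1]{klt2011}, who prove
the two Frobenius bounds for matrices by separate arguments. The rank-free bound
compares two values of the objective. The rank bound takes a subgradient at the
estimator, chooses a second one at the target from the formula of
\citet{watson1992}, relates them by monotonicity, and splits the noise into tangent
and normal parts. \citet{kr2012} add a graph-Laplacian penalty to this scheme, and
\citet{chen2024} extend the bound to locally weighted data. Huang et al.\ describe
the same scheme in their Section~4.1, where the subgradient contributes $\sqrt r$
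and the tangent part of the noise contributes $\sqrt{2r}$. We rely on that
description, as their technical supplement was not available to us.

Two ways of shortening such proofs are known. The convexity argument of
\citet[Proposition~3.2]{blt2017} avoids Watson's formula, and leaves the rank to be
handled by decomposability \citep{negahban2012}. This keeps the tangent space and,
applied directly, gives too large a constant for the present theorem. In the study
of null-space conditions, \citet{oh2010} and \citet{omfh2011} avoid the loss in the
constant by invoking the perturbation theorem of \citet{mirsky1960}, which then
carries the matrix analysis.

We keep the convexity argument and replace the matrix analysis by a direct
construction. For positive semidefinite matrices the nuclear norm is the trace, so
the triangle inequality is an equality. An orthogonal transformation makes the
error positive semidefinite, and $r$ reflections then do the same for a target of
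rank $r$. Their product differs from the identity by at most $2\sqrt r$ in
Frobenius norm, and this is the rank term of the oracle inequality. Aligning vectors
by successive reflections is classical; it underlies the Cartan--Dieudonn\'e theorem
and the triangularization of \citet{householder1958}. We have not seen it used for
recovery bounds.

The resulting proof has three advantages. First, it needs no matrix theory beyond
the singular value decomposition. Second, a single inequality gives all three
bounds, for every assignment of penalties to modes. Third, its constants are
smaller, and those multiplying the rank, support and norm terms are optimal.

Section~\ref{sec:model} recalls the estimator. Section~\ref{sec:reflection} states
the matrix inequality and compares it with earlier tools.
Section~\ref{sec:theory} gives the recovery bounds, and
Section~\ref{sec:discussion} comments on their scope. The proofs appear in the
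Supplementary Material below, where Sections~\ref{sup:lemma} and~\ref{sup:main}
contain the entire proof of the main theorem.

\section{Model and Estimator}
\label{sec:model}

We use the setting and notation of \citet{huang2026}. At each location $s'$ of a
finite set $\mathcal S\subset\mathbb R^d$, the data satisfy
\[
y_{s'i}=\langle\mathcal X_{s'i},\M^*(s')\rangle+\varepsilon_{s'i},
\qquad \mathbb E(\varepsilon_{s'i}\mid\mathcal X_{s'i})=0,
\qquad i=1,\ldots,m_{s'},
\]
where all tensors lie in $\mathbb R^{n_1\times\cdots\times n_k}$. The target is
$\M^*=\M^*(s)$ for a fixed location $s$. Location $s'$ has weight $w_h(s',s)$
proportional to $K\{(s'-s)/h\}$, for a kernel $K\geq0$ and a bandwidth $h$, and the
weights sum to one. A one-point set $\mathcal S$ gives ordinary tensor recovery.

\subsection{Structural penalties}

Write $\M_{(l)}$ for the mode-$l$ unfolding of $\M$. The nuclear, operator and
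Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$. The sum and
the maximum of the Euclidean norms of the rows are $\|\cdot\|_{2,1}$ and
$\|\cdot\|_{2,\infty}$. The low-rank and group-sparse penalties are
\[
R_{\LR}(\M)=\lambda_{\LR}\sum_{l\in\mathcal I_{\LR}}\|\M_{(l)}\|_*,
\qquad
R_{\SP}(\M)=\lambda_{\SP}\sum_{p\in\mathcal I_{\SP}}\|\M_{(p)}\|_{2,1},
\]
and $R=R_{\LR}+R_{\SP}$. The sets of modes $\mathcal I_{\LR}$ and
$\mathcal I_{\SP}$ may overlap or be empty. Let $K_{\LR}$ and $K_{\SP}$ be their
sizes. A family is \emph{active} if its set is nonempty, and $\kappa\in\{0,1,2\}$
counts the active families among these two.

The geometric and autoregressive penalties add up to
\[
Q(\M)=\lambda_{\mathrm{GEO}}\sum_{g\in\mathcal I_{\mathrm{GEO}}}
\tr\bigl(\M_{(g)}^\top L_g\M_{(g)}\bigr)
+\lambda_{\mathrm{AR}}\|D_\phi\M_{(a)}\|_F^2,
\]
where $L_g\succeq0$ and $D_\phi$ is a difference operator along a temporal mode
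$a$. All tuning parameters are nonnegative. We use only that $Q$ is a positive
semidefinite quadratic form, possibly zero.

\subsection{Population-quadratic criterion}

Give observation $j=(s',i)$ the weight $a_j=w_h(s',s)/m_{s'}$, and put
\[
\widehat{\mathcal B}=\sum_ja_jy_j\mathcal X_j,
\qquad
\mathscr S(\mathcal H)=\mathbb E\sum_ja_j\langle\mathcal X_j,\mathcal H\rangle
\mathcal X_j .
\]
The operator $\mathscr S$ is self-adjoint. With
$\Lt(\M)=\langle\M,\mathscr S(\M)\rangle-2\langle\widehat{\mathcal B},\M\rangle$,
the estimator and its error are
\begin{equation}
\Mt\in\arg\min_{\M}\bigl\{\Lt(\M)+R(\M)+Q(\M)\bigr\},
\qquad \Delta=\Mt-\M^*.
\label{eq:estimator}
\end{equation}

\section{The Gap in the Triangle Inequality}
\label{sec:reflection}

\subsection{Low-rank and row-sparse matrices}

Ranks and supports enter the analysis only through the following lemma.

\begin{lemma}
\label{lem:gap}
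Let $A$ and $H$ be real matrices of the same size. Then
\begin{equation}
\|A\|+\|H\|-\|A+H\|\leq2\sqrt r\,\|H\|_F
\label{eq:gap}
\end{equation}
in each of two cases: {\rm(a)} $\|\cdot\|=\|\cdot\|_*$ and $A$ has rank $r$;
{\rm(b)} $\|\cdot\|=\|\cdot\|_{2,1}$ and $A$ has $r$ nonzero rows.
\end{lemma}

Case (b) is checked row by row. In case (a) one may assume $H\succeq0$. The left
side is then at most $\tr\{(I-O)H\}$ for any orthogonal $O$ with $OA\succeq0$, and
we take $O$ to be a product of at most $r$ reflections.

\subsection{Relation to earlier tools}

The statement of case (a) is not new. Mirsky's theorem,
$\sum_i|\sigma_i(A)-\sigma_i(H)|\leq\|A+H\|_*$, bounds the left side of
\eqref{eq:gap} by $2\sum_{i\leq r}\sigma_i(H)$; compare
\citet[Lemmas~1 and~4]{omfh2011}. That theorem compares two ordered lists of
singular values, and its usual proofs pass through a symmetric dilation and the
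min--max principle. The reflection proof never compares the singular values of two
matrices.

The other routes split $H$ into blocks. Let $P$ and $P'$ project onto the column
and row spaces of $A$, and let $H_T=H-(I-P)H(I-P')$ be the tangent part of $H$.
Decomposability bounds the gap by $2\|H_T\|_*\leq2\sqrt{2r}\,\|H\|_F$, whereas the
theorem of Huang et al.\ requires $(1+\sqrt2)\sqrt r\,\|H\|_F$. One can reach the
latter by proving that deletion of the off-diagonal blocks does not increase the
nuclear norm, and then estimating $PHP'$ and $H_T$ separately; see
\citet[Section~4.3]{jkn2014} for estimates of this kind. The reflection proof
uses one trace inequality in place of these steps and gives the constant $2$.

\section{Recovery Guarantees}
\label{sec:theory}

We state the oracle inequality first, then its statistical consequences, and
finally an example of equality.

\subsection{General bounds}

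\begin{assumption}
\label{ass:curvature}
The design operator satisfies $\mathscr S\succeq\mu I$ for some $\mu>0$.
\end{assumption}

Define the centered score and the bias by
\[
\mathcal Z=\nabla\Lt(\M^*)-\mathbb E\nabla\Lt(\M^*)
=-2(\widehat{\mathcal B}-\mathbb E\widehat{\mathcal B}),
\qquad b=\|\mathbb E\nabla\Lt(\M^*)\|_F .
\]
Put $\xi=b$ if $\kappa\geq1$, and $\xi=b+\|\mathcal Z\|_F$ if $\kappa=0$. The
tuning condition of Huang et al.\ reads
\begin{equation}
\begin{aligned}
W_{\LR}&:=\max_{l\in\mathcal I_{\LR}}\|\mathcal Z_{(l)}\|_{\op}
\leq\kappa K_{\LR}\lambda_{\LR},\\
W_{\SP}&:=\max_{p\in\mathcal I_{\SP}}\|\mathcal Z_{(p)}\|_{2,\infty}
\leq\kappa K_{\SP}\lambda_{\SP}.
\end{aligned}
\label{eq:tuning}
\end{equation}
Here and below, a condition on a family applies only when that family is active.
Let $r_l=\rank(\M^*_{(l)})$, let $s_p$ count the nonzero rows of $\M^*_{(p)}$, and
set
\[
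\Psi_0=\lambda_{\LR}\sum_{l\in\mathcal I_{\LR}}\sqrt{r_l}
+\lambda_{\SP}\sum_{p\in\mathcal I_{\SP}}\sqrt{s_p},
\qquad R^*=R(\M^*),\qquad Q^*=Q(\M^*).
\]
For $q,u\geq0$, the larger root of $2\mu x^2=ux+q/2$ is
\[
F_q(u)=\frac{u+\sqrt{u^2+4\mu q}}{4\mu}.
\]

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:curvature} and \eqref{eq:tuning}, the estimator
\eqref{eq:estimator} satisfies
\begin{align}
\|\Delta\|_F&\leq\min\bigl\{F_{Q^*}(\xi+2\Psi_0),\;F_{Q^*+4R^*}(\xi)\bigr\},
\label{eq:frobenius}\\
Q(\Delta)&\leq Q^*+\frac{(\xi+2\Psi_0)^2}{8\mu}.
\label{eq:energy}
\end{align}
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~1 of \citet{huang2026}, which has the same
hypotheses. Their first branch and their energy bound are the ones above with
$\Psi_0$ replaced by
\[
\Psi=\frac{1+\sqrt2}{2}\lambda_{\LR}\sum_{l\in\mathcal I_{\LR}}\sqrt{r_l}
+\lambda_{\SP}\sum_{p\in\mathcal I_{\SP}}\sqrt{s_p}\;\geq\;\Psi_0 ,
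\]
and both bounds increase with this quantity. Their second branch is the last
expression in
\[
F_{Q^*+4R^*}(\xi)
=\frac{\xi}{4\mu}+\sqrt{\frac{\xi^2}{16\mu^2}+\frac{R^*+Q^*/4}{\mu}}
\;\leq\;\frac{\xi}{2\mu}+\sqrt{\frac{\xi^2}{4\mu^2}+\frac{2R^*+Q^*}{\mu}} .
\]

The proof moves the estimator slightly toward the target and obtains
\begin{equation}
2\mu\|\Delta\|_F^2+Q(\Delta)+Q(\Mt)\leq Q^*+\xi\|\Delta\|_F+\delta,
\label{eq:basic}
\end{equation}
where $\delta=R(\M^*)+R(\Delta)-R(\M^*+\Delta)$ is the gap in the triangle
inequality for $R$. The two branches of \eqref{eq:frobenius} correspond to the
estimates $\delta\leq2\Psi_0\|\Delta\|_F$ and $\delta\leq2R^*$.

For the high-probability form, fix $t\geq1$ and deterministic radii
$\omega_{\LR}(t)$, $\omega_{\SP}(t)$ and $\omega_F(t)$. If $\kappa\geq1$, let
$\mathcal E_t=\{W_{\LR}\leq\omega_{\LR}(t),\,W_{\SP}\leq\omega_{\SP}(t)\}$ and
$\xi_t=b$. If $\kappa=0$, let $\mathcal E_t=\{\|\mathcal Z\|_F\leq\omega_F(t)\}$
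and $\xi_t=b+\omega_F(t)$.

\begin{theorem}
\label{thm:probability}
Suppose Assumption~\ref{ass:curvature} holds and
$\mathbb P(\mathcal E_t)\geq1-2e^{-t}$. Take
$\lambda_{\LR}=\omega_{\LR}(t)/(\kappa K_{\LR})$ and
$\lambda_{\SP}=\omega_{\SP}(t)/(\kappa K_{\SP})$. Then \eqref{eq:frobenius} and
\eqref{eq:energy}, with $\xi_t$ in place of $\xi$, hold with probability at least
$1-2e^{-t}$.
\end{theorem}

By the same comparison, this contains Theorem~2 of Huang et al.

\subsection{Local smoothing and bandwidth}

The bandwidth result of Huang et al., their Theorem~3, follows by the usual
balance of bias and variance. We record it for completeness and claim no
simplification of this step.

\begin{assumption}
\label{ass:smooth}
Every location in the kernel window has design operator $\mathscr S$, and
$\mathscr S\preceq\bar\mu I$. The kernel is a symmetric probability density on the
unit ball. On a ball about $s$ containing the window, $\M^*(\cdot)$ is of class
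$C^2$, and its second derivatives in unit directions have Frobenius norm at most
$D_2$. Along the asymptotic sequence, $h\to0$ and
\[
\Bigl\|\sum_{s'}w_h(s',s)\M^*(s')-\int K(u)\M^*(s+hu)\,du\Bigr\|_F=o(h^2).
\]
\end{assumption}

Put $D_K=D_2\int\|u\|_2^2K(u)\,du$, and suppose there are $L$ locations, each with
a number of observations of order $m$. As in their Theorem~3, we take as an input
the score bound
\begin{equation}
\xi_t+2\Psi_0\leq b+\frac{C\Lambda_t}{\sqrt{mLh^d}}+\frac{C\Theta_t}{mLh^d},
\qquad \Theta_t=o\bigl(\Lambda_t\sqrt{mLh^d}\bigr),
\label{eq:radius}
\end{equation}
uniformly over a range of bandwidths, with $\Lambda_t>0$. Huang et al.\ obtain it
from Bernstein inequalities, with the larger $\Psi$ on the left. We do not rederive
it, and Theorems~\ref{thm:main} and~\ref{thm:probability} do not use it.

\begin{theorem}
\label{thm:bandwidth}
In the setting of Theorem~\ref{thm:probability}, suppose that
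Assumption~\ref{ass:smooth} and \eqref{eq:radius} hold, with $\mu,\bar\mu,D_K>0$
fixed. The function $\bar\mu D_Kh^2+C\Lambda_t(mLh^d)^{-1/2}$ is minimized at
\[
h_{\mathrm{opt}}=\left(\frac{d^2C^2\Lambda_t^2}{16\bar\mu^2D_K^2mL}\right)^{1/(d+4)}.
\]
If $h_{\mathrm{opt}}$ lies in the given range, then at this bandwidth, with
probability at least $1-2e^{-t}$,
\[
\|\Delta\|_F\leq F_{Q^*}\bigl\{(1+4/d)\bar\mu D_Kh_{\mathrm{opt}}^2\bigr\}
+o(h_{\mathrm{opt}}^2).
\]
\end{theorem}

\subsection{Equality under uniform completion}

In uniform completion the design tensors are drawn independently and uniformly from
the $N=n_1\cdots n_k$ canonical basis tensors, so that $\mathscr S=I/N$ and
$\mu=1/N$. Let $k\geq2$, $N>1$ and $1\leq r\leq\min_in_i$. Let $\mathcal D$ be the
tensor with ones at the positions $(i,\ldots,i)$, $i\leq r$, and zeros elsewhere.

\begin{proposition}
\label{prop:sharp}
Consider noiseless uniform completion of $\M^*=\mathcal D$ from $2N$ observations
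at one location. Let $Q=0$, assign the modes in any way with $\kappa\geq1$, and
take $\lambda_{\LR}=1/(\kappa K_{\LR}N)$ and $\lambda_{\SP}=1/(\kappa K_{\SP}N)$.
With positive probability, \eqref{eq:tuning} holds and both branches of
\eqref{eq:frobenius} equal $\|\Delta\|_F$.
\end{proposition}

Hence the coefficients of $\sqrt{r_l}$, $\sqrt{s_p}$ and $R^*$ in
\eqref{eq:frobenius} cannot be lowered. This concerns the deterministic inequality
and is not a minimax lower bound.

\section{Discussion}
\label{sec:discussion}

The gap in the triangle inequality is additive over the terms of $R$. Penalties on
different unfoldings can therefore be treated one at a time, even when their modes
overlap. The proof also evaluates the objective only between $\Mt$ and $\M^*$, so
it applies to minimization over any convex set containing the target. In
particular, the constants $2$ and $\{(1+\sqrt2)/2\}^2$ in Corollary~1 of
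\citet{klt2011} can both be replaced by $1$.

Like the theorem it reproves, our result assumes curvature in every direction. We
have not considered restricted eigenvalue conditions, nor the optimality of the
constants attached to $\xi$ and $Q^*$.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

We use the two duality inequalities
\[
|\langle X,Y\rangle|\leq\|X\|_{\op}\|Y\|_*,
\qquad
|\langle X,Y\rangle|\leq\|X\|_{2,\infty}\|Y\|_{2,1}.
\]
They follow by writing $Y$ as the sum of its singular components or of its rows.

\section{Proof of Lemma~\ref{lem:gap}}
\label{sup:lemma}

(a) Append zero rows or columns to make $A$ and $H$ square. Take a singular value
decomposition $H=U\Sigma V^\top$ and multiply both matrices on the left by
$VU^\top$. These operations preserve the rank and the norms in \eqref{eq:gap}. We
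may therefore assume $H\succeq0$, so that $\|H\|_*=\tr H$.

Let $A=\sum_{i=1}^r\sigma_iu_iv_i^\top$ be a singular value decomposition. We
construct a product $O$ of at most $r$ hyperplane reflections with $Ou_i=v_i$ for
all $i$. Start with $O=I$, and suppose that $Ou_j=v_j$ for $j<i$. If $Ou_i\neq v_i$,
multiply $O$ on the left by the reflection in $(Ou_i-v_i)^\perp$. This reflection
exchanges the unit vectors $Ou_i$ and $v_i$. It fixes each $v_j=Ou_j$ with $j<i$,
since that vector is orthogonal to both. Thus the new product sends $u_j$ to $v_j$
for all $j\leq i$.

The final $O$ fixes the intersection of at most $r$ hyperplanes pointwise. So $I-O$
has rank at most $r$ and operator norm at most $2$, whence $\|I-O\|_F\leq2\sqrt r$.
Also $\tr(OA)=\sum_i\sigma_i=\|A\|_*$. Duality and the Cauchy--Schwarz inequality
give
\begin{align*}
\|A+H\|_*\geq\tr\{O(A+H)\}
&=\|A\|_*+\|H\|_*-\tr\{(I-O)H\}\\
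&\geq\|A\|_*+\|H\|_*-2\sqrt r\,\|H\|_F .
\end{align*}

(b) Row $j$ contributes $\|A_{j,:}\|_2+\|H_{j,:}\|_2-\|A_{j,:}+H_{j,:}\|_2$ to the
left side of \eqref{eq:gap}. This is zero if $A_{j,:}=0$, and at most
$2\|H_{j,:}\|_2$ otherwise. Sum over the $r$ nonzero rows and apply the
Cauchy--Schwarz inequality. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{sup:main}

\textit{Step 1: the score.} Suppose $\kappa\geq1$. Duality gives
$|\langle\mathcal Z,\mathcal H\rangle|\leq W_{\LR}\|\mathcal H_{(l)}\|_*$ for every
tensor $\mathcal H$ and every $l\in\mathcal I_{\LR}$. If the LR family is active,
averaging over $l$ and using \eqref{eq:tuning} yields
$|\langle\mathcal Z,\mathcal H\rangle|\leq\kappa R_{\LR}(\mathcal H)$. The same
argument applies to the SP family. Averaging over the $\kappa$ active families,
we get
\begin{equation}
|\langle\mathcal Z,\mathcal H\rangle|\leq R(\mathcal H).
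\label{eq:domination}
\end{equation}
Write $x=\|\Delta\|_F$. Since
$\nabla\Lt(\M^*)=\mathbb E\nabla\Lt(\M^*)+\mathcal Z$, it follows that
\begin{equation}
-\langle\nabla\Lt(\M^*),\Delta\rangle\leq\xi x+R(\Delta).
\label{eq:score}
\end{equation}
For $\kappa=0$, \eqref{eq:score} holds by the Cauchy--Schwarz inequality.

\medskip\noindent
\textit{Step 2: optimality.} This is the convexity argument of
\citet[Proposition~3.2]{blt2017}, written without subgradients. Let $f=\Lt+Q$. For
$0<\theta\leq1$, the minimality of $\Mt$ and the convexity of $R$ give
\[
f(\Mt)-f(\Mt-\theta\Delta)\leq R(\Mt-\theta\Delta)-R(\Mt)
\leq\theta\{R^*-R(\Mt)\}.
\]
Divide by $\theta$ and let $\theta\to0$ to obtain
$\langle\nabla f(\Mt),\Delta\rangle\leq R^*-R(\Mt)$. Now
$\nabla\Lt(\Mt)=\nabla\Lt(\M^*)+2\mathscr S(\Delta)$, and expanding
$Q^*=Q(\Mt-\Delta)$ shows that
$\langle\nabla Q(\Mt),\Delta\rangle=Q(\Delta)+Q(\Mt)-Q^*$. Therefore
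\[
\langle\nabla\Lt(\M^*),\Delta\rangle+2\langle\Delta,\mathscr S(\Delta)\rangle
+Q(\Delta)+Q(\Mt)-Q^*\leq R^*-R(\Mt).
\]
Adding \eqref{eq:score} and using Assumption~\ref{ass:curvature} proves
\eqref{eq:basic}, with $\delta=R^*+R(\Delta)-R(\Mt)$.

\medskip\noindent
\textit{Step 3: the three bounds.} Lemma~\ref{lem:gap}, applied to each penalized
unfolding of $\M^*$ and $\Delta$, gives $\delta\leq2\Psi_0x$. The triangle
inequality $R(\Delta)\leq R(\Mt)+R^*$ gives $\delta\leq2R^*$. The parallelogram law
gives $Q(\Delta)+Q(\Mt)\geq Q(\Mt-\Delta)/2=Q^*/2$. Hence \eqref{eq:basic} implies
both
\[
2\mu x^2\leq(\xi+2\Psi_0)x+\frac{Q^*}{2}
\qquad\text{and}\qquad
2\mu x^2\leq\xi x+\frac{Q^*+4R^*}{2}.
\]
By the definition of $F_q$, this proves \eqref{eq:frobenius}. Dropping
$Q(\Mt)\geq0$ from \eqref{eq:basic} instead, we find
\[
Q(\Delta)\leq Q^*+(\xi+2\Psi_0)x-2\mu x^2
\leq Q^*+\frac{(\xi+2\Psi_0)^2}{8\mu},
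\]
which is \eqref{eq:energy}. \qed

\section{Proofs of the remaining results}

\begin{proof}[Proof of Theorem~\ref{thm:probability}]
On $\mathcal E_t$, condition \eqref{eq:tuning} holds and $\xi\leq\xi_t$. The bounds
of Theorem~\ref{thm:main} increase with $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandwidth}]
Because the design operator is common to the window,
\[
\mathbb E\nabla\Lt(\M^*)
=2\mathscr S\Bigl\{\M^*(s)-\sum_{s'}w_h(s',s)\M^*(s')\Bigr\}.
\]
Taylor's formula and the symmetry of $K$ give
$\|\int K(u)\M^*(s+hu)\,du-\M^*(s)\|_F\leq D_Kh^2/2$. Thus
$b\leq\bar\mu D_Kh^2+o(h^2)$. Differentiation shows that
$\bar\mu D_Kh^2+C\Lambda_t(mLh^d)^{-1/2}$ is smallest when its second term is $4/d$
times its first, that is, at $h_{\mathrm{opt}}$. There \eqref{eq:radius} gives
\[
\xi_t+2\Psi_0\leq(1+4/d)\bar\mu D_Kh_{\mathrm{opt}}^2+o(h_{\mathrm{opt}}^2).
\]
The claim follows from Theorem~\ref{thm:probability}, since every $F_q$ is
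increasing and Lipschitz with constant $1/(2\mu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Since $r<N$, there is positive probability that each nonzero entry of $\mathcal D$
is sampled exactly once. On this event $\widehat{\mathcal B}=\mathcal D/(2N)$, while
$\mathbb E\widehat{\mathcal B}=\mathcal D/N$. So $\mathcal Z=\mathcal D/N$ and
$\xi=0$. Every unfolding of $\mathcal D$ has exactly $r$ nonzero rows, and they are
orthonormal. Hence \eqref{eq:tuning} holds with equality, $\Psi_0=\sqrt r/N$ and
$R^*=r/N$. The two branches of \eqref{eq:frobenius} are $\Psi_0/\mu=\sqrt r$ and
$\sqrt{R^*/\mu}=\sqrt r$. By \eqref{eq:domination}, the objective satisfies
\[
\Lt(\M)+R(\M)=\frac{\|\M\|_F^2}{N}-\langle\mathcal Z,\M\rangle+R(\M)
\geq\frac{\|\M\|_F^2}{N},
\]
and it vanishes at zero. Thus $\Mt=0$ and $\|\Delta\|_F=\sqrt r$.
\end{proof}

\end{document}
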